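\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newenvironment{proof}{\noindent{\it Proof: }}{\hfill\rule{1.2ex}{1.2ex}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cV}{\mathcal{V}}

\title{Insufficiency of Linear Codes for Unicast Index Coding --\\ A Short Proof with Twelve Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Maleki, Cadambe and Jafar that vector linear codes do not achieve the capacity region of every multiple unicast index coding problem. The proof uses one problem with twelve messages. An explicit non-linear code with three broadcast symbols approaches rate $1/3$ per message, while a dimension count limits the symmetric rate of every vector linear code, over every finite field and of every length, to $4/13$. No reduction from another problem and no matroid theory is needed. The groupcast-to-unicast reduction behind the original proof is also reproved, separately and briefly.
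\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a sender that holds all the messages broadcasts over one noiseless link. Each destination wants some of the messages and already holds some of the others. A linear code for this problem is an interference alignment scheme. It assigns a subspace to each message so that, at each destination, the unknown and unwanted messages leave room for the desired ones.

Maleki, Cadambe and Jafar \cite{MCJ} proved that such codes can fall short of capacity even when every message is wanted by exactly one destination. Their proof transfers a groupcast counterexample from \cite{BKL} through a general reduction. The simplest direct proof that we know of, due to Sharififar, Sadeghi and Aboutorab \cite{SSA}, uses 36 messages and analyzes two different subproblems.

This paper gives a proof with twelve messages and one lemma. The lemma says that, in our example, a linear code of symmetric rate above $4/13$ contains signal vectors related as in the identity
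\begin{equation}\label{eq:identity}
(a_2+a_3)+(a_1+a_3)+(a_1+a_2)=2(a_1+a_2+a_3).
\end{equation}
It applies to two parts of the example. One part can then be decoded only if $2=0$ in the field, and the other only if $2\neq0$. A non-linear code serves both, by using bitwise XOR for the first part and addition modulo an odd number for the second. Construction~\ref{con:twelve} defines the example, and Section~\ref{sec:proof} contains the entire proof.

\section{Index Coding -- Problem Formulation}

We use the model of \cite{MCJ}. There are finitely many independent messages, each uniform on a finite set. Each destination desires some messages and knows some of the others, its \emph{antidotes}. A coding scheme maps the messages to $n$ broadcast symbols from a finite alphabet $\mathcal S$, and each destination decodes from these symbols and its antidotes. A message with $N$ possible values has rate $\frac1n\log_{|\mathcal S|}N$.

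A rate tuple $(R_m)$ is \emph{achievable} if, for all $\epsilon,\delta>0$, some scheme has error probability at most $\epsilon$ and gives each message $m$ rate at least $R_m-\delta$. The achievable tuples form the \emph{capacity region}. The \emph{symmetric rate} of a scheme is the smallest of its message rates.

The general problem is called \emph{groupcast}. It is \emph{multiple unicast} if each message is desired by exactly one destination. In our unicast problems each destination also desires exactly one message, and we give the two the same name. We say that a destination \emph{hears} a message if it neither desires nor knows it.

\begin{definition}[Linear Index Coding Scheme]\label{def:linear}
In a linear scheme over a finite field $\F$, message $m$ is a vector $\mathbf X_m\in\F^{L_m}$ and the broadcast is $\sum_m\bV_m\mathbf X_m$, where $\bV_m\in\F^{n\times L_m}$. Each destination that desires $m$ has a matrix $\bU\in\F^{L_m\times n}$ such that
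\begin{equation}\label{eq:linear}
\bU\bV_m=\mathbf I,\qquad \bU\bV_k=0\quad\text{for every message $k$ that it hears.}
\end{equation}
The rate of message $m$ is $L_m/n$. In a unicast problem we write $\bU_m$ for $\bU$.
\end{definition}

In \cite{MCJ} the product $\bU\bV_m$ need only be invertible, and replacing $\bU$ by $(\bU\bV_m)^{-1}\bU$ gives (\ref{eq:linear}). A tuple is \emph{linearly achievable} if it is achievable using linear schemes alone. The field and the length may depend on $\delta$.

\medskip
\noindent\emph{Remark:} A linear encoder gains nothing from non-linear decoders or from a small error probability. If no $\bU$ satisfies (\ref{eq:linear}), then $\bV_m$ is not injective modulo the span of the interference, and every decoder for $m$ at that destination errs with probability at least $1/2$.

\section{Background and Results}

\subsection{Insufficiency of Linear Codes}

Dougherty, Freiling and Zeger \cite{DFZ05} showed that linear network codes are insufficient by combining the Fano configuration, which requires characteristic two, with the non-Fano configuration, which excludes it. In index coding, Lubetzky and Stav \cite{LS} used dependence on the field to beat scalar linear codes. For vector linear codes in the groupcast setting, El Rouayheb, Sprintson and Georghiades \cite{RSG} found a problem in which no linear code is exactly optimal, and Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained a gap between the limiting rates. From this last result Maleki, Cadambe and Jafar deduced the following.

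\begin{theorem}[{\cite[Theorem 1]{MCJ}}]\label{thm:main}
There is a multiple unicast index coding problem whose capacity region contains a rate tuple that is not linearly achievable.
\end{theorem}

Sharififar, Sadeghi and Aboutorab \cite{SSA} showed that the tuple can have all rates equal. Their example joins a subproblem with 10 messages to one with 26, and each is treated by its own calculation with block matrices. They later gave larger examples for other characteristics \cite{SSA3,SSAp}. Theorem~\ref{thm:main} also follows from a recent undecidability result \cite[Theorem 9]{Und}.

We prove Theorem~\ref{thm:main}, also with equal rates, by means of the following problem.

\begin{construction}\label{con:twelve}
The twelve messages are
\[
x_1,x_2,x_3,\qquad y_1,y_2,y_3,z,\qquad y_1',y_2',y_3',z',\qquad w.
\]
Each is desired by its own destination. A destination hears the messages listed below and knows all the other messages except its own. Here $i\in\{1,2,3\}$ and subscripts are taken modulo $3$.
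\[
\begin{array}{c|l}
\text{destination}&\text{hears}\\ \hline
x_i&x_{i+1},\ x_{i+2},\ y_i,\ y_i'\\
y_i&x_{i+1},\ y_{i+1},\ z\\
z&y_1,\ y_2,\ y_3\\
z'&\text{nothing}
\end{array}
\qquad\qquad
\begin{array}{c|l}
\text{destination}&\text{hears}\\ \hline
w&x_1,\ y_1',\ z'\\
y_1'&x_2,\ y_2',\ z'\\
y_2'&x_3,\ y_3',\ z'\\
y_3'&y_1',\ y_2'
\end{array}
\]
\end{construction}

\begin{theorem}\label{thm:twelve}
The multiple unicast problem of Construction~\ref{con:twelve} has the following properties.
\begin{itemize}
\item[]{\bf Property 1:} The tuple $(\frac13,\ldots,\frac13)$ is achievable, by schemes with zero error.
\item[]{\bf Property 2:} Every linear scheme, over any finite field and of any length, has symmetric rate at most $\frac4{13}$.
\end{itemize}
\end{theorem}

Since $\frac4{13}<\frac13$, Theorem~\ref{thm:twelve} implies Theorem~\ref{thm:main}. It is proved in Section~\ref{sec:proof}.

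For intuition, suppose that each message is sent along one vector of $\F^3$. The vectors of $x_1,x_2,x_3$ form a basis. Write the vector of $z$ as a sum $a_1+a_2+a_3$ of components along this basis. The interference at each destination must fit into a plane, so $y_i$ is coplanar with $x_{i+1},x_{i+2}$, and also with $x_i,z$. This aligns $y_i$ with $a_{i+1}+a_{i+2}$. By (\ref{eq:identity}), the vector of $z$ lies in the span of its interference unless $2=0$. The primed messages are aligned in the same way, but their destinations need $y_1',y_2',y_3'$ to be independent, which fails if $2=0$. The message $w$ only supplies one more destination to impose an alignment.

Several ingredients are borrowed. The opposition between the two configurations is that of \cite{DFZ05}, and the use of nearly equal alphabets of even and odd size comes from \cite{DFZ06}. A seven-message problem in which each destination hears a line of the Fano plane appears in \cite{SSA}, together with its XOR code; we assign the lines to the destinations differently. Counting codimensions to obtain bounds that depend on the characteristic is the method of \cite{BKL,DFZ15,PS}, and \cite{PS} in particular works with complementary subspaces. The simplification lies in the design of the problem. Its two parts share a basis and have the same alignments, and each alignment can be read off from the kernels of two decoding matrices. One short count therefore covers both parts, and it bounds the limiting rate directly.

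\subsection{The Groupcast-to-Unicast Reduction}

The reduction of \cite{MCJ} plays no role in our proof of Theorem~\ref{thm:main}. We include it because it is of independent interest and can also be proved briefly.

Consider a groupcast problem with messages $W_1,\ldots,W_M$. After splitting and duplicating destinations, we may assume that $W_i$ is desired by exactly $J$ destinations $(i,1),\ldots,(i,J)$, which desire nothing else. The associated unicast problem of \cite[Construction 1]{MCJ} has messages $W_{i,j}$, for $1\le i\le M$ and $0\le j\le J$. For $j\geq1$, destination $W_{i,j}$ hears $W_{k,l}$ exactly when $l\ge1$ and the groupcast destination $(i,j)$ hears $W_k$. The auxiliary destination $W_{i,0}$ hears exactly $W_{i,1},\ldots,W_{i,J}$.

\begin{theorem}[{\cite[Theorem 2]{MCJ}}]\label{thm:reduction}
Let $\mathcal R=(R_1,\ldots,R_M)\in[0,1]^M$. Let $\overline{\mathcal R}$ assign rate $R_i$ to $W_{i,j}$ for $j\geq1$, and rate $1-R_i$ to $W_{i,0}$. If $\mathcal R$ is achievable in the groupcast problem, then $\overline{\mathcal R}$ is achievable in the unicast problem. Moreover, $\mathcal R$ is linearly achievable if and only if $\overline{\mathcal R}$ is.
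\end{theorem}

The proof is in Section~\ref{sec:reduction}. The two forward implications use the codes of \cite{MCJ}. For the converse we take a generic linear combination of precoding matrices, where \cite{MCJ} intersects their column spaces.

\section{Proof of Theorem \ref{thm:twelve}: Insufficiency of Linear Codes}\label{sec:proof}

\subsection{Achievability}

Let $t\geq1$ and $q=2^t+1$. Each message is an integer in $\{0,\ldots,2^t-1\}$, which we view both as a string of $t$ bits and as an element of $\Z_q$. Write $\oplus$ for bitwise XOR and $+$ for addition modulo $q$. The sender computes
\begin{align*}
T_1&=x_1\oplus y_2\oplus y_3\oplus z,& S_1&=T_1+y_2'+y_3'+z',\\
T_2&=x_2\oplus y_1\oplus y_3\oplus z,& S_2&=T_2+y_1'+y_3'+z',\\
T_3&=x_3\oplus y_1\oplus y_2\oplus z,& S_3&=T_3+y_1'+y_2'+z'+w,
\end{align*}
and broadcasts $(S_1,S_2,S_3)\in\Z_q^3$.

Destination $x_i$ knows every other message that occurs in $S_i$, so it recovers $T_i$ and then $x_i$.

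Destinations $y_i$ and $z$ know $w$ and the primed messages, so they recover $T_1,T_2,T_3$. The remaining five destinations know $y_1,y_2,y_3,z$, so each can compute $S_i'=S_i-T_i$ whenever it knows $x_i$. Thus the destinations can form the following combinations.
\[
\begin{array}{c|rcl}
\text{destination}&\multicolumn{3}{c}{\text{combination}}\\ \hline
y_i&T_i\oplus T_{i+2}&=&y_i\oplus y_{i+2}\oplus x_i\oplus x_{i+2}\\
z&T_1\oplus T_2\oplus T_3&=&z\oplus x_1\oplus x_2\oplus x_3\\
w&S_3'-S_2'&=&w+y_2'-y_3'\\
y_1'&S_3'-S_1'&=&y_1'-y_3'+w\\
y_2'&S_1'-S_2'&=&y_2'-y_1'\\
y_3'&S_1'+S_2'-S_3'&=&2y_3'+z'-w\\
z'&S_1'&=&z'+y_2'+y_3'
\end{array}
\]
On each right-hand side, every term after the first is an antidote. Since $2$ is invertible modulo $q$, all destinations decode without error. Each message has rate $\frac13\log_q2^t$, which tends to $\frac13$ as $t\to\infty$. This proves Property 1.

\medskip
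\noindent\emph{Remark:} The choice $t=3$ already gives rate $\frac13\log_98>0.315>\frac4{13}$.

\subsection{Outer Bound for Linear Codes}

Take a linear scheme of length $n$ over $\F$, let $L=\min_mL_m$, and suppose that $L/n>4/13$. With $\Delta=n-3L$, this assumption reads
\[
L>4\Delta .
\]
Keep only the first $L$ columns of each $\bV_m$ and the first $L$ rows of each $\bU_m$. This preserves (\ref{eq:linear}). Let $\cV_m\subseteq\F^n$ be the column space of $\bV_m$. Then $\bU_m$ maps $\cV_m$ bijectively onto $\F^L$, and it vanishes on $\cV_k$ whenever $m$ hears $k$.

The destinations $x_1,x_2,x_3$ hear one another's messages, so the sum
\[
\mathcal X=\cV_{x_1}+\cV_{x_2}+\cV_{x_3}
\]
is direct. Its codimension in $\F^n$ is therefore $\Delta$.

\begin{lemma}\label{lem:align}
There are vectors $a_i\in\cV_{x_i}$ such that $v=a_1+a_2+a_3$ is a nonzero vector of $\cV_z$ and $b_i=v-a_i$ lies in $\cV_{y_i}$ for $i=1,2,3$. The same statement holds with $z',y_i'$ in place of $z,y_i$.
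\end{lemma}

\begin{proof}
The space $\cV_z\cap\mathcal X$ has dimension at least $L-\Delta$. Each $v$ in it is uniquely a sum $a_1+a_2+a_3$ with $a_i\in\cV_{x_i}$, and $b_i=v-a_i$ depends linearly on $v$.

Fix $i$, and let $m$ be the destination that hears $x_i,y_i,z$. Put
\[
\mathcal N_i=\ker\bU_m\cap\ker\bU_{x_i}.
\]
The space $\ker\bU_m$ has dimension $n-L$ and contains $\cV_{x_i}$, so $\bU_{x_i}$ maps it onto $\F^L$. Hence $\dim\mathcal N_i=n-2L=L+\Delta$. Both $m$ and $x_i$ hear $y_i$, so $\cV_{y_i}$ is a subspace of $\mathcal N_i$, of codimension $\Delta$.

Now $\bU_mb_i=0$ because $b_i=v-a_i$, and $\bU_{x_i}b_i=0$ because $b_i=a_{i+1}+a_{i+2}$. So $b_i$ always lies in $\mathcal N_i$, and requiring $b_i\in\cV_{y_i}$ imposes at most $\Delta$ linear conditions on $v$. The three requirements together leave a space of dimension at least $L-4\Delta>0$.

The same proof applies to the primed messages, since $x_i$ hears $y_i'$ and one of the destinations $w,y_1',y_2'$ hears $x_i,y_i',z'$.
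\end{proof}

In either version of the lemma,
\begin{equation}\label{eq:two}
b_1+b_2+b_3=2v .
\end{equation}

Suppose that $2\neq0$ in $\F$, and take the unprimed version. Destination $z$ hears $y_1,y_2,y_3$, so applying $\bU_z$ to (\ref{eq:two}) gives $\bU_zv=0$. Hence $v=0$, a contradiction.

Suppose that $2=0$ in $\F$, and take the primed version, so that $b_1+b_2+b_3=0$. Destination $y_3'$ hears $y_1',y_2'$, so applying $\bU_{y_3'}$ gives $b_3=0$. Destination $y_1'$ hears $y_2'$, so applying $\bU_{y_1'}$ then gives $b_1=0$. Hence $v=a_1=a_3$ lies in $\cV_{x_1}\cap\cV_{x_3}=\{0\}$, again a contradiction.

This proves Property 2, and with it Theorems~\ref{thm:twelve} and~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:reduction}: The Groupcast-to-Unicast Reduction}\label{sec:reduction}

\subsection{General Codes}

As in \cite{MCJ}, we use the result of Langberg and Effros \cite{LE} that every achievable tuple of an index coding problem is achievable by schemes with zero error. Let $f$ be a zero-error groupcast encoder. Label the values of $W_i$ by $\Z_{N_i}$ and the broadcast words by $\Z_Q$, where $Q=|\mathcal S|^n$. By repeating the code and discarding message values, we may take $Q$ arbitrarily large and each $\log_QN_i$ arbitrarily close to $R_i$.

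Fix $\epsilon>0$. Give $W_{i,0}$ a set of $\lceil\epsilon Q/N_i\rceil$ values, so that its rate approaches $1-R_i$. Choose independent uniformly random maps $c_i$ from these sets to $\Z_Q$. With $W_{i,j}\in\Z_{N_i}$ for $j\geq1$, broadcast
\[
f\Bigl(\sum_{j=1}^JW_{1,j},\ \ldots,\ \sum_{j=1}^JW_{M,j}\Bigr)+\sum_{i=1}^Mc_i(W_{i,0}).
\]
For $j\geq1$, destination $W_{i,j}$ removes the last sum, runs the groupcast decoder $(i,j)$, and subtracts the $W_{i,l}$ with $l\neq0,j$.

Destination $W_{i,0}$ knows every other auxiliary message and every argument of $f$ but the $i$th. It can therefore confine $c_i(W_{i,0})$ to a list of at most $N_i$ elements. The image of any incorrect value is independent of this list, and so falls in it with probability at most $N_i/Q$. By the union bound, some choice of the maps has total error probability at most $M\epsilon$. Thus $\overline{\mathcal R}$ is achievable.

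\subsection{Linear Codes}

Suppose that $\mathcal R$ is linearly achievable. By repeating a scheme and discarding columns, we may take its rates arbitrarily close to $\mathcal R$. For $j\geq1$, use $\bV_{i,j}=\bV_i$ and the decoding matrix of destination $(i,j)$. Let the columns of $\bV_{i,0}$ complete those of $\bV_i$ to a basis of $\F^n$, and let $\bU_{i,0}$ read off the added coordinates. Then (\ref{eq:linear}) holds, so $\overline{\mathcal R}$ is linearly achievable.

Conversely, take a linear unicast scheme. Discard columns, and the matching rows of the decoding matrices, so that $\bV_{i,1},\ldots,\bV_{i,J}$ all have $L_i=\min_{j\ge1}L_{i,j}$ columns. Set
\[
\bV_i=\lambda_1\bV_{i,1}+\cdots+\lambda_J\bV_{i,J}.
\]
If the groupcast destination $(i,j)$ hears $W_k$, then $\bU_{i,j}\bV_k=0$ for every $\lambda=(\lambda_1,\ldots,\lambda_J)$. Each $\det(\bU_{i,j}\bV_i)$ with $j\geq1$ is a nonzero polynomial in $\lambda$, because it equals $1$ at the $j$th unit vector. Over a large enough finite extension of $\F$, some $\lambda$ makes all these determinants nonzero. This gives a linear groupcast scheme with rates $L_i/n$, and completes the proof.

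\section{Conclusion}

The insufficiency of linear codes for multiple unicast index coding follows from one pattern of alignments used twice. A linear code must work in a single characteristic, whereas a general code can place one kind of addition on top of another.

The example was chosen to keep the proof short. We do not claim that twelve is the least possible number of messages, or that $4/13$ is the exact linear symmetric capacity of this example. Also, our codes reach rate $1/3$ only in the limit, while the larger example of \cite{SSA} has an exactly optimal binary code. Linear codes are known to be optimal for unicast problems with at most five destinations \cite{Ong}, and it would be interesting to find the smallest problem for which they are not.

\end{document}
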